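# A short proof of the expert bounds for continuous outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kivinen and Warmuth showed that Vovk's loss bounds for predicting binary outcomes with expert advice remain valid, with the same constants, for continuous-valued outcomes. The difficult case is the absolute loss. There they introduced the Vee Algorithm and proved that its prediction exists by three successive second derivative arguments, which reduce the problem to the binary case. We replace this reduction by one chain of elementary inequalities. The chain uses no derivatives, no case distinctions and no result about binary outcomes, and it holds in every metric space of diameter at most one. Adding the known short arguments for the square and relative entropy losses, we obtain a self-contained proof of the whole theorem.

## 1 Introduction

A learner has to guess a sequence of numbers, one per trial, and before each guess it hears the guesses of $N$ experts. When the true number, called the outcome, is revealed, a loss function charges the learner and each expert for their errors. Nothing is assumed about how the sequence arises. The aim is to bound the learner's total loss in terms of the total loss of the best expert.

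Vovk [1], generalizing the Weighted Majority Algorithm of [2], obtained such bounds for binary outcomes by weighting the experts exponentially. For the absolute loss, tuning and lower bounds are studied in [3]. Kivinen and Warmuth [4] proved that the bounds for the square, relative entropy and absolute losses persist when the outcomes range over $[0,1]$; see also the later treatment in [5].

For the first two losses the binary prediction rule can be kept, and a brief convexity argument suffices. The absolute loss requires a new rule, the Vee Algorithm, and the main work in [4] is to show that the constraints of this rule can be satisfied. That proof expands a product of two weighted sums into a double sum. By examining second derivatives, it first moves the experts to four special positions, then moves one outcome to $0$, and then moves another outcome to $1$. Finally it solves the remaining binary problem. We know of no published proof that avoids these reductions.

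Two other approaches are relevant. Predicting with the weighted mean, as in [2], is easy to analyze but gives a worse constant. Alternatively, one can write the absolute loss as an integral of binary losses over thresholds and adapt the method used for mixable losses in [6]. That route needs both the binary theorem and a continuous form of Hölder's inequality.

Our proof bounds the geometric mean of the two weighted sums by their arithmetic mean at the outset. The result is linear in the weights, so the experts can be treated one at a time. For a single expert we need only the triangle inequality and the fact that $a+b\le 1+ab$ for $a,b\in[0,1]$. Concavity of a power function then gives the exact constant.

This argument, Lemma 8, is our contribution. The framework, the algorithms and the idea of comparing outcomes in pairs come from [1] and [4]. The arguments of Sections 3 and 5 were already short, and we claim no novelty for them. We give them in full so that the proof depends on no cited result.

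## 2 Basic notions

At trial $t=1,\ldots,\ell$, the learner sees the experts' predictions $x_{t,1},\ldots,x_{t,N}\in[0,1]$, announces a *prediction* $\hat y_t$, and is told the *outcome* $y_t$. It pays $L(y_t,\hat y_t)$, and expert $i$ pays $L(y_t,x_{t,i})$. The three loss functions of interest are

$$
L_{\rm sq}(y,x)=(y-x)^2,\qquad
L_{\rm ent}(y,x)=y\ln\frac yx+(1-y)\ln\frac{1-y}{1-x},\qquad
L_{\rm abs}(y,x)=|y-x| .
$$

In $L_{\rm ent}$, a term with coefficient $0$ is $0$, and $a\ln(a/0)=+\infty$ for $a>0$.

Fix a *learning rate* $\eta>0$ and positive initial weights $w_{1,i}$. The later weights, their total and their normalized values are

$$
w_{t+1,i}=w_{t,i}\,e^{-\eta L(y_t,x_{t,i})},\qquad
W_t=\sum_{i=1}^N w_{t,i},\qquad
v_{t,i}=\frac{w_{t,i}}{W_t} . \tag{2.1}
$$

The total weight can vanish only if every expert has suffered an infinite loss. All the bounds below are then vacuous, so we assume $W_t>0$.

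## 3 Framework for analysis

Fix also a *loss coefficient* $c>0$. The amount the learner may lose at trial $t$, should the outcome be $y$, is

$$
\Delta_t(y)=-c\ln\sum_{i=1}^N v_{t,i}\,e^{-\eta L(y,x_{t,i})}\ \ge\ 0 . \tag{3.1}
$$

Thus we want a prediction for which

$$
L(y,\hat y_t)\le\Delta_t(y) \tag{3.2}
$$

holds at every possible outcome $y$. Vovk [1] observed that this is enough.

**Lemma 1.** *If (3.2) holds at $y=y_t$ in every trial, then for every expert $i$,*

$$
\sum_{t=1}^{\ell}L(y_t,\hat y_t)\le c\ln\frac{W_1}{w_{1,i}}+c\eta\sum_{t=1}^{\ell}L(y_t,x_{t,i}) . \tag{3.3}
$$

**Proof.** Since $\Delta_t(y_t)=c\ln(W_t/W_{t+1})$, the left-hand side is at most $c\ln(W_1/W_{\ell+1})$. Now use $W_{\ell+1}\ge w_{\ell+1,i}=w_{1,i}\exp(-\eta\sum_t L(y_t,x_{t,i}))$. □

When only one trial is under discussion, we drop the index $t$. For a prediction $\hat y$ with $L(y,\hat y)$ finite, put

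$$
G_i(y)=\frac{L(y,\hat y)}{c}-\eta L(y,x_i),\qquad
F(y)=\sum_{i=1}^N v_ie^{G_i(y)}=e^{(L(y,\hat y)-\Delta(y))/c} .
$$

Then (3.2) says that $F(y)\le1$. As in [4], convexity lets us check this at finitely many outcomes.

**Lemma 2.** *Suppose that every $e^{G_i}$ is convex on an interval $[a,b]$, as is the case when every $G_i$ is convex there. If (3.2) holds at $a$ and at $b$, then it holds throughout $[a,b]$.*

**Proof.** The function $F$ is convex on $[a,b]$, so $F(y)\le\max\{F(a),F(b)\}\le1$. □

## 4 The prediction algorithm

Both algorithms of [4] enforce (3.2) on a finite set of test outcomes, so we can state them together.

**Algorithm 3.**

**Parameters:** a loss function $L$, a learning rate $\eta$ and a loss coefficient $c$.

**Initialization:** Choose any positive weights $w_{1,i}$.

**Prediction:** Let $Y=\{0,1,x_{t,1},\ldots,x_{t,N}\}$ for the absolute loss, and $Y=\{0,1\}$ otherwise. Output any $\hat y_t$ such that

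$$
L(y,\hat y_t)\le\Delta_t(y)\qquad\text{for all }y\in Y . \tag{4.1}
$$

**Update:** When $y_t$ is revealed, apply (2.1).

With $Y=\{0,1\}$ this is the Generic Algorithm of [4], and for the absolute loss it is the Vee Algorithm. The main result of [4] is the following.

**Theorem 4.** *Consider Algorithm 3 in any of these cases:*

*(a) $L=L_{\rm sq}$, $\eta=2$ and $c=1/2$;*

*(b) $L=L_{\rm ent}$ and $\eta=c=1$;*

*(c) $L=L_{\rm abs}$, $\eta>0$ is arbitrary and $c=\bigl(2\ln\frac{2}{1+e^{-\eta}}\bigr)^{-1}$.*

*In every trial, some prediction in $[0,1]$ satisfies (4.1). Every prediction that satisfies (4.1) also satisfies (3.2) for all $y\in[0,1]$. Consequently, (3.3) holds for all sequences of outcomes in $[0,1]$. In case (c), the outcomes may be arbitrary real numbers.*

By Lemma 1, only the claims about a single trial need proof. Section 5 treats (a) and (b). Section 6 treats (c) and does not use Section 5.

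## 5 Continuous-valued outcomes with two test points

We begin with the general criterion of [4], and then turn to the two losses for which $Y=\{0,1\}$.

**Example 5.** Suppose that $G_i''+(G_i')^2\ge0$ on $[0,1]$ for all $i$. Since $(e^{G_i})''=(G_i''+(G_i')^2)e^{G_i}$, Lemma 2 extends (3.2) from $\{0,1\}$ to $[0,1]$. This proves the criterion in [4, Lemma 7]. □

**Example 6.** In case (a), writing $u_i=x_i-\hat y$, we have

$$
G_i(y)=4(y-\hat y)u_i-2u_i^2 .
$$

This is affine in $y$, so by Lemma 2, condition (4.1) implies (3.2) on $[0,1]$.

For existence we follow Vovk [7] in using Hoeffding's inequality [8]: for $p\in[0,1]$ and real $s$,

$$
(1-p)e^{-ps}+pe^{(1-p)s}\le e^{s^2/8} . \tag{5.1}
$$

Indeed, the logarithm $h(s)$ of the left-hand side satisfies $h(0)=h'(0)=0$ and $h''=q(1-q)\le1/4$, where $q=pe^s/(1-p+pe^s)$.

Take $\hat y=(1+\Delta(0)-\Delta(1))/2$, which lies in $[0,1]$ because $\Delta(0)$ and $\Delta(1)$ do. Then $\hat y^2-\Delta(0)=(1-\hat y)^2-\Delta(1)$, so $F(0)=F(1)$. Inequality (5.1) with $p=\hat y$ and $s=4u_i$ gives $(1-\hat y)e^{G_i(0)}+\hat ye^{G_i(1)}\le1$. Averaging with the weights $v_i$ yields $(1-\hat y)F(0)+\hat yF(1)\le1$. Hence $F(0)=F(1)\le1$, which is (4.1). □

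**Example 7.** In case (b), let $p=\sum_iv_ix_i$. Then $\Delta(1)=-\ln p$ and $\Delta(0)=-\ln(1-p)$, so (4.1) holds exactly when $\hat y=p$.

If $p\in\{0,1\}$, every expert of positive weight predicts $p$, and (3.2) is an equality for all $y\in[0,1]$. Otherwise, for $0<y<1$, the weighted inequality of arithmetic and geometric means gives

$$
F(y)=\sum_iv_i\Bigl(\frac{x_i}{p}\Bigr)^{y}\Bigl(\frac{1-x_i}{1-p}\Bigr)^{1-y}
\le\sum_iv_i\Bigl(y\,\frac{x_i}{p}+(1-y)\,\frac{1-x_i}{1-p}\Bigr)=1 .
$$

Thus (3.2) holds on $[0,1]$. □

## 6 The Vee Algorithm

Now let $L$ and $c$ be as in case (c). Condition (4.1) becomes

$$
\max_{y\in Y}\{y-\Delta(y)\}\ \le\ \hat y\ \le\ \min_{z\in Y}\{z+\Delta(z)\} , \tag{6.1}
$$

and the bound (3.3) reads

$$
\sum_{t=1}^{\ell}|y_t-\hat y_t|\le
\frac{\ln(W_1/w_{1,i})+\eta\sum_{t=1}^{\ell}|y_t-x_{t,i}|}{2\ln\frac{2}{1+e^{-\eta}}} . \tag{6.2}
$$

Geometrically, each possible outcome $y$ confines the prediction to the interval with center $y$ and radius $\Delta(y)$. The next lemma says that any two of these intervals meet.

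**Lemma 8.** *For all $y,z\in[0,1]$, we have $\Delta(y)+\Delta(z)\ge|y-z|$.*

**Proof.** Put $d=|y-z|$, $\beta=e^{-\eta}$, $a_i=\beta^{|y-x_i|}$ and $b_i=\beta^{|z-x_i|}$. From $(1-a_i)(1-b_i)\ge0$ and the triangle inequality,

$$
a_i+b_i\le1+a_ib_i\le1+\beta^d . \tag{6.3}
$$

The inequality of arithmetic and geometric means, then (6.3), and then the concavity of $s\mapsto s^d$ for $0\le d\le1$ give

$$
\sqrt{\sum_iv_ia_i\cdot\sum_iv_ib_i}
\ \le\ \sum_iv_i\,\frac{a_i+b_i}{2}
\ \le\ \frac{1+\beta^d}{2}
\ \le\ \Bigl(\frac{1+\beta}{2}\Bigr)^{d} . \tag{6.4}
$$

The left end is $e^{-(\Delta(y)+\Delta(z))/(2c)}$ by (3.1), and the right end is $e^{-d/(2c)}$ by the choice of $c$. □

**Proof of Theorem 4(c).** Lemma 8 gives $y-\Delta(y)\le z+\Delta(z)$ for all $y,z\in Y$, so the interval (6.1) is nonempty. Since $\Delta\ge0$, its left end is at most $1$ and its right end is at least $0$. Hence it meets $[0,1]$.

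Let $\hat y$ be any point of (6.1). Between consecutive points of $Y$, every $|y-x_i|$ is affine in $y$, so every $G_i(y)=|y-\hat y|/c-\eta|y-x_i|$ is convex. Lemma 2 therefore extends (3.2) from $Y$ to $[0,1]$.

Finally, $(1+e^{-\eta})/2\ge e^{-\eta/2}$ gives $c\eta\ge1$. When $y$ moves outward from $0$ or $1$ by a distance $r$, the value $\Delta(y)$ grows by exactly $c\eta r$, while $|y-\hat y|$ grows by at most $r$. So (3.2) holds for all real $y$, and Lemma 1 gives (6.2). □

The chain (6.4) also shows where the constant comes from. All its steps are equalities when $y=0$, $z=1$, and two experts of equal weight predict $0$ and $1$. With any smaller $c$, no prediction would satisfy (3.2) at both of these outcomes.

The proof of Lemma 8 makes no use of the order of the real line. It applies unchanged whenever the loss is a metric bounded by $1$. We close with one consequence, which is not needed for Theorem 4.

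**Example 9.** Let the outcomes and the experts' predictions lie in $[0,1]^m$, let $L(y,x)=\max_k|y^{(k)}-x^{(k)}|$, and keep the same $c$. Following the standard argument that pairwise intersecting balls in the maximum norm have a common point (see [9]), define

$$
\hat y^{(k)}=\min_{z\in[0,1]^m}\{z^{(k)}+\Delta(z)\} .
$$

For any outcome $y$, the choice $z=y$ shows that $\hat y^{(k)}\le y^{(k)}+\Delta(y)$. The metric form of Lemma 8 gives $z^{(k)}+\Delta(z)\ge y^{(k)}-\Delta(y)$ for every $z$, so $\hat y^{(k)}\ge y^{(k)}-\Delta(y)$. Hence (3.2) holds, and it still holds if coordinates of $\hat y$ above $1$ are lowered to $1$. By Lemma 1, the bound (6.2) is attainable for the maximum norm in every dimension, with the same constants. □
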